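# Adaptive Threshold Group Testing with a Worst-Case Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** In threshold group testing a pool is negative if it holds at most $l$ defective items and positive if it holds at least $u$. We study the original form of the problem, in which an adversary chooses the outcome for the $g=u-l-1\ge1$ counts in between. The task is to find $d\ge u$ defectives among $n\ge 2d$ items with at most $k$ false positives and $k$ false negatives, where $g\le k\le d/20$. For fixed thresholds we prove that the optimal number of adaptive tests is
$$\Theta\big(d\log(n/d)+d^{g+1}/k^{g}\big).$$
The algorithm is deterministic and misses at most $g$ defectives. The lower bound holds for randomized algorithms. At $k=g$, the best earlier upper bound known to us was of order $d^{g+2}\log(n/d)$. For growing thresholds, with $u\le d/2$ and $d$ known, we determine the logarithm of the optimal number of tests up to a constant factor. It follows that a wide worst-case gap can cost exponentially more tests than a stochastic one.

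## I. Introduction

**Classical Group Testing:** A population of $n$ items contains an unknown set $D$ of $d$ defectives, and a test on a pool of items reports whether the pool meets $D$ [1]. When each pool may depend on earlier outcomes and $n\ge2d$, the optimal number of tests is $\Theta(d\log(n/d))$ [2].

**Threshold Group Testing:** Damaschke [3] introduced two thresholds $l<u$. A pool is negative if it has at most $l$ defectives and positive if it has at least $u$. Otherwise its outcome is arbitrary. He showed that when the *gap* $g=u-l-1$ is positive, one can guarantee $g$ false positives and $g$ false negatives, and in general no better.

Without a gap the problem is well understood: $O(d\log n)$ adaptive tests suffice [4], and sharp constants have recently been studied for non-adaptive designs [5], [6].

Much less is known with a gap, even for fixed thresholds. The adaptive algorithm of [3] uses about $dn^b+d^u$ tests for any $b>0$, with a number of errors that grows as $b\to0$. Chen and Fu [7] reached the optimal accuracy with $O(d^{u+1}\log(n/d))$ non-adaptive tests. Cheraghchi [8] reduced this to $O(d^{g+2}\log d\log(n/d))$, a bound quoted in [9] without the factor $\log d$. We know of no adaptive algorithm that does better at this accuracy. The trade-off between accuracy and tests, raised in [3], has to our knowledge remained open.

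**Stochastic Threshold Group Testing:** Chan, Cai, Bakshi, Jaggi and Saligrama [10] made the outcomes in the gap random and allowed a small probability of error. They recover $D$ exactly with $O(d\log n)$ adaptive tests when these outcomes are fair coins and $l=o(d)$. They use $O(g^2d\log n)$ tests when the probability of a positive outcome grows linearly across the gap. Other laws are treated in [11] and, through traitor tracing, in [12]. In all these models the outcome ignores the non-defective items in the pool.

The authors of [10] attribute their savings to the randomness in the gap. Their comparison, however, is with upper bounds for the worst-case model. It leaves open how much of the difference would survive a better adaptive or randomized algorithm. We answer this by determining what the worst-case gap costs, in the following setting.

**(A) Worst-case model:** The set $D$ is fixed before testing. An adversary knows $D$, sees each pool in full, remembers the history, and chooses every outcome in the gap. Throughout, $g\ge1$.

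**(B) Guarantee:** An output $\hat D$ is *$k$-accurate* if $|\hat D\setminus D|\le k$ and $|D\setminus\hat D|\le k$. Our algorithms are deterministic and always succeed. Our lower bounds apply to randomized adaptive algorithms that use at most $T$ tests and are $k$-accurate with probability at least $2/3$, for every $D$ and every adversary.

We give two algorithms, **TGT-FIXED** and **TGT-CHAIN**. Logarithms written $\log$ are to base 2.

**Theorem 1 (Algorithm for fixed thresholds).** *Fix $l$ and $u$. Let $g\le k\le d\le n$, and suppose only that $u\le|D|\le d$. Then **TGT-FIXED** returns a set with at most $k$ false positives and at most $g$ false negatives, using*
$$O\big(d\log(2n/d)+d^{g+1}/k^g\big)$$
*tests. Given its design, which does not depend on $D$ and can be drawn at random, it runs in time polynomial in $n$. The implied constant and the degree of the polynomial depend only on $u$.*

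**Theorem 2 (Lower bound for all thresholds).** *Let $u\le d$, $g\le k\le d/20$ and $n\ge2d$. Even if $|D|=d$ is known, every algorithm has*
$$T\ge\max\left\{\frac d4\log\frac nd,\ \ \frac{g!}{12}\,\frac{(d/u)^{g+1}}{(2k)^g}\right\}.$$

**Theorem 3 (Growing thresholds and gaps).** *Let $u\le d/2$, $g\le k\le d/20$ and $n\ge2d$, with $|D|=d$ known. Put*
$$E=(g+1)\ln\left(1+\frac{(g+1)d}{ku}\right).$$

*(a) Every algorithm has $T\ge e^{E/16}/6$.*

*(b) **TGT-CHAIN** is $k$-accurate and uses at most $C\,d\,(\log n)^2e^{CE}$ tests, for an absolute constant $C$.*

*(c) It also uses $O\big((d+(d/u)^{g+1}/k^g)(\log n)^2\big)$ tests, with a constant that depends only on $g$.*

**Remark:** For fixed thresholds, Theorems 1 and 2 match up to a constant factor throughout the range of Theorem 2. At the optimal accuracy $k=g$, the answer is $\Theta(d\log(n/d)+d^{g+1})$. The cost of the gap is thus *added* to the cost of classical group testing and does not depend on $n$. Randomization does not reduce its order.

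In the range of Theorem 3, the logarithm of the optimal number of tests is $\Theta(E+\ln(d\ln n))$. For $k=\lfloor d/20\rfloor$ we have $E=\Theta(g^2/u)$. A number of tests polynomial in $d$ and $\log n$ then suffices exactly when $g=O(\sqrt{u\log(d\log n)})$.

For example, take $u\approx\sqrt d$ and $l\approx u/2$. The worst-case model needs $e^{\Omega(\sqrt d)}$ tests even when 5% errors are allowed, whereas the bound of [10] for a linear gap is $O(d^2\log n)$. In the other direction, if $g$ is fixed and $d^{g/(g+1)}\le u\le d/2$, part (c) gives the optimal accuracy with $O(d\log^2n)$ tests.

For growing thresholds our bounds are not tight up to constants. Part (c) is within a factor $O(\log^2n)$ of Theorem 2, and parts (a) and (b) differ in the constant in the exponent. We make no claim about the running time of **TGT-CHAIN**.

## II. Intuition

| Symbol | Meaning |
|---|---|
| $[n]$, $D$ | All items; the defective items |
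| $l$, $u$ | Lower and upper thresholds |
| $g$, $h$ | The gap $u-l-1$; the width $h=g+1=u-l$ |
| $k$ | Allowed number of errors of each kind |
| $R_1,\dots,R_{2h}$ | Reference groups |
| $\mathcal V$ | Candidates for $D$ that have not been ruled out |

We begin by removing the lower threshold. The *reference groups* of [10] do this by adding exactly $l$ defectives to a pool. Against an adversary we cannot certify any one such group. We can, however, certify a constant number of groups of which one is always usable. Together they answer YES when a set has at least $h$ defectives, and NO when it has none.

With these answers, false negatives are cheap. Every YES set meets $D$, so a greedy hitting set for the YES sets of a random design captures half of the defectives. Repeating this gives a list of $O(d)$ items that misses at most $g$ defectives. Such lists are also used in two-stage classical testing [13].

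False positives are expensive. The adversary can treat a few non-defectives as defective, and is forced to give itself away only when $h$ of them appear together. To leave at most $k$ of them, we need a family of $h$-sets with a member inside every set of $k+1$ listed items. This is a Turán problem [14], and its order of magnitude is $d^{h}/k^{g}$. Theorem 2 shows that adaptive and randomized choices do no better.

The delicate case is $k=g$. After the steps above, $D$ is known up to a bounded number of items, but some of these may lie anywhere in $[n]$. Combining each small subset of the list with each of $O(\log n)$ search pools would cost $d^g\log n$ tests. We replace this product by a sum. A run of YES answers disposes of the subset, while each search pool can receive only boundedly many useful NO answers.

For growing thresholds, consider two candidates that differ in $k$ items. In a random pool with about $u$ defectives, their counts differ by a quantity of variance about $ku/d$. A test is guaranteed to tell them apart only if the difference spans the gap. The exponent $E$ is, up to a constant factor, the large-deviation cost of that event.

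## III. Algorithm for Theorem 1

In this section and the next, constants may depend on $u$. Put $s=2hl+u$, and choose an integer $K\ge1$ with $(16uK)^{-u}\ge8e^{-K}$.

**Design:**

1. For $t\in\{h,u\}$ and $1\le m\le d$, we use a family $\mathcal F_{t,m}$ of $O(m\log(2n/m))$ subsets of $[n]$ with the following property. Whenever $X,Y$ are disjoint, $|X|=\max\{t,\lceil m/2\rceil\}$ and $|Y|\le Km$, more than an $e^{-K}$ fraction of the members contain at least $t$ items of $X$ and none of $Y$.
2. For each of a bounded number of constants $q$, we use a perfect hash family. This is a list of $O(\log n)$ colourings of $[n]$ with $q$ colours, such that every set of at most $q$ items receives distinct colours in one of them. A *$q$-pool* is a union of colour classes of one colouring. There are $O(\log n)$ such pools.

A *$t$-oracle* answers a query $S\subseteq[n]$ with YES if $|S\cap D|\ge t$, with NO if $S\cap D=\emptyset$, and arbitrarily otherwise. A threshold test is a $u$-oracle. We use three subroutines.

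**Shortlist$(P,m)$**, with a $t$-oracle:

1. Query $F\cap P$ for every $F\in\mathcal F_{t,m}$.
2. Choose up to $Km$ items of $P$ greedily. Each choice hits as many as possible of the YES sets from step 1 that are not yet hit. Move the chosen items from $P$ to the output.
3. If $\lceil m/2\rceil\le t$, stop. Otherwise replace $m$ by $\lceil m/2\rceil-1$ and return to step 1.

**Clique$(B)$**, with an $h$-oracle: Query all $h$-subsets of $B$. Call $Q\subseteq B$ a *clique* if all its $h$-subsets received YES. Start from $Q=\emptyset$. While it is possible to obtain a clique by removing at most $g$ items of $Q$ and adding $h$ items of $B\setminus Q$, do so. Return $Q$. This is the local search of [3], [7].

**Resolve$(Q)$**, with an $h$-oracle: Let $\mathcal V$ consist of all sets $D'$ with $|Q\triangle D'|\le3g$. After a YES to a query $S$, delete the members disjoint from $S$. After a NO, delete those with at least $h$ items in $S$. Set $U=Q$ and $c=3g$. Perform $h+1$ rounds of the following steps, and then return any member of $\mathcal V$.

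1. Query all $h$-subsets of $U$. Set $W=\emptyset$ and $q=h(c+1)$.
2. For $I\subseteq U$ with $|I|\le g$, define, in terms of the current $\mathcal V$ and $W$,
$$\mathcal P(I)=\{P\subseteq[n]\setminus(U\cup W):\ |P|=h-|I|,\ \ I\cup P\text{ lies in a member of }\mathcal V\}.$$
Call $I$ *settled* if $\mathcal P(I)=\emptyset$ or every member of $\mathcal V$ meets $I$. While some $I$ is unsettled, take a maximal family of pairwise disjoint sets in $\mathcal P(I)$, and do one of the following.
   - *Addition.* If the family has at most $c$ sets, add all their items to $W$.
   - *Batch.* Otherwise take $c+1$ of its sets $P_0,\dots,P_c$, and a $q$-colouring from the design that is injective on their union. Let $H_i$ be the set of items outside $U$ whose colour occurs on $P_i$. Query $I\cup H_0,\dots,I\cup H_c$ in order, stopping at the first NO.
3. Replace $U$ by $U\cup W$ and $c$ by $c+|W|$.

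**Testing scheme and decoder (TGT-FIXED):**

1. Let $m$ range over $d$ and the powers of two below $d$. For each $m$, run Shortlist$([n],m)$ with threshold tests as the $u$-oracle. Cut its output into as few blocks of size at most $16Ks$ as possible, and test every $u$-subset of every block. Look in the blocks for an $s$-set all of whose $u$-subsets were positive.
2. If there is none, test all $(u+4s)$-pools. Return any set of size between $u$ and $4s$ that could have produced these outcomes, and stop.
3. Otherwise choose $2h$ disjoint $l$-subsets $R_1,\dots,R_{2h}$ of the $s$-set. From now on, answer a query $S$ by testing every $S\cup R_i$, and say YES if any of these tests is positive. Take $t=h$ in all later calls.
4. Let $L=$ Shortlist$([n],d)$.
5. If $k\ge5Kg$, put $r=\lfloor k/(5Kg)\rfloor$. Split $L$ into $r$ nearly equal parts, run Clique on each, and let $Q$ be the union of the results. Return the union of $Q$ and Shortlist$([n]\setminus Q,\,2gr)$.
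6. If $k<5Kg$, return Resolve(Clique$(L)$).

## IV. Proof of Theorem 1

**Lemma 4.** *The design exists, and a random choice is valid with probability $1-O(1/n)$.*

*Proof:* Put each item in each member of $\mathcal F_{t,m}$ independently with probability $1/(2Km)$. Fix $X$ and $Y$. A member avoids $Y$ with probability at least $1/2$. Split $X$ into $t$ groups of size at least $m/(4t)$. Each group is hit with probability at least $1-e^{-1/(8tK)}\ge1/(16tK)$. So a member has the required property with probability at least $\frac12(16tK)^{-t}\ge4e^{-K}$.

By the Chernoff bound, the pair $(X,Y)$ fails with probability $e^{-\Omega(|\mathcal F_{t,m}|)}$. There are at most $(en/m)^{(t+K)m}$ pairs, and $m\ln(en/m)\ge\ln n$. Hence $O(m\log(2n/m))$ members make the failure probability of the family at most $n^{-2}$.

A random colouring is injective on a given set of at most $q$ items with probability at least $q!/q^q\ge e^{-q}$. A union bound over these sets gives the hash family. ∎

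**Lemma 5.** *Shortlist$(P,m)$ makes $O(m\log(2n/m))$ queries and returns at most $2Km$ items. If $|P\cap D|\le m$, it misses at most $t-1$ items of $P\cap D$.*

*Proof:* The parameter $m$ more than halves at each pass, which gives the first two claims.

Consider a pass that starts with $|P\cap D|\le m$. Every YES set meets $P\cap D$, so each greedy choice hits at least a $1/m$ fraction of the YES sets that remain. If $Y$ is the chosen set, at most $e^{-K}|\mathcal F_{t,m}|$ YES sets avoid $Y$.

Suppose that $(P\cap D)\setminus Y$ contained a set $X$ of size $\max\{t,\lceil m/2\rceil\}$. By the design, more than $e^{-K}|\mathcal F_{t,m}|$ queries would contain $t$ defectives and avoid $Y$, a contradiction. So at most $\max\{t,\lceil m/2\rceil\}-1$ defectives remain in $P$. The claim follows by induction. ∎

**Lemma 6.** *Steps 1 and 2 use $O(d\log(2n/d))$ tests. If step 2 is executed, its output is $g$-accurate. Otherwise step 3 implements an $h$-oracle at a cost of $2h$ tests per query.*

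*Proof:* The bound on the tests follows by summing Lemma 5 over $m$. Each block costs $O(1)$ tests, and step 2 costs $O(\log n)$.

Suppose $|D|\ge4s$. One of the values of $m$ satisfies $|D|\le m\le2|D|$. Its list has at most $4K|D|$ items and at least $|D|-u+1\ge|D|/2$ defectives. It is cut into at most $|D|/(4s)+1\le|D|/(2s)$ blocks. Some block therefore has $s$ defectives, and step 1 finds an $s$-set.

Thus step 2 is executed only when $|D|<4s$. We then argue as in [7]. Let $D',D''$ have sizes between $u$ and $4s$, with $|D'\setminus D''|\ge h$. Choose a $u$-set $X\subseteq D'$ that includes $h$ items outside $D''$. Some $(u+4s)$-pool contains $X$ and avoids $D''\setminus X$. This pool must be positive under $D'$ and negative under $D''$. So any two sets that fit the outcomes differ by at most $g$ items in each direction, and $D$ is one of them.

Now suppose that step 1 finds an $s$-set. It has at most $g$ non-defectives, because a $u$-subset with $h$ non-defectives would have been negative. If $S\cap D=\emptyset$, each $S\cup R_i$ has at most $l$ defectives, so the answer is NO.

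If $S$ contains a set $X$ of $h$ defectives, then at most $g$ of the $R_i$ contain a non-defective and at most $h$ of them meet $X$. Since $g+h<2h$, some $R_i$ lies in $D\setminus X$. Then $S\cup R_i$ has at least $l+h=u$ defectives, and the answer is YES. ∎

**Lemma 7.** *The output $Q$ of Clique$(B)$ satisfies $|Q\setminus D|\le g$ and $|(B\cap D)\setminus Q|\le g$.*

*Proof:* Each move enlarges $Q$, so the search ends. A clique has at most $g$ non-defectives, since $h$ of them would receive NO. If $h$ defectives of $B$ lay outside the final $Q$, we could remove $Q\setminus D$ and add them. The result would be a subset of $B\cap D$, hence a clique, so another move would be available. ∎

For the next lemma we use the skew form of the Bollobás two-families theorem.

**Skew two-families theorem (Frankl [15]).** *Let $(A_i,B_i)$, $1\le i\le M$, be pairs of disjoint sets with $|A_i|\le a$ and $|B_i|\le b$. If $A_i\cap B_j\ne\emptyset$ whenever $i<j$, then $M\le\binom{a+b}{a}$.*

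**Lemma 8.** *If $|Q\triangle D|\le3g$, then Resolve$(Q)$ makes $O(d^h+\log n)$ queries and its output is $g$-accurate.*

*Proof:* The set $D$ is never deleted from $\mathcal V$. At the start of every round, all members $D'$ satisfy $|U\triangle D'|\le c$. We analyse one round, assuming that $c=O(1)$ and $|U|=O(d)$.

During the round $\mathcal V$ shrinks and $W$ grows, so a settled set stays settled. An addition makes $\mathcal P(I)$ empty, by maximality. A batch with no NO also settles $I$. Indeed, the $H_i$ are $c+1$ disjoint sets outside $U$, so each member of $\mathcal V$ avoids some $H_i$. A member that survives the YES to $I\cup H_i$ must then meet $I$.

*There are few NO answers in batches.* Fix a set $H$ and a number $p\in\{1,\dots,h\}$. List in time order the batch queries $I_1\cup H,I_2\cup H,\dots$ with $|I_i|=h-p$ that received NO. They belong to different batches. At the start of the batch of the $j$-th query, some member $D_j$ of $\mathcal V$ contained $I_j$ and at least $p$ items of $H$.

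For $i<j$, the set $D_j$ survived the NO to $I_i\cup H$. It therefore has fewer than $h$ items in that query, so $I_i\not\subseteq D_j$. The pairs $(I_j,\,U\setminus D_j)$ thus satisfy the skew two-families theorem, and the list has length at most $\binom{h+c}{h}$.

Each $H$ is a $q$-pool with $U$ removed, so there are $O(\log n)$ choices of $H$. Hence $O(\log n)$ batches end with NO. Each other batch settles a new set $I$, so there are $O(d^g)$ of those. Including step 1, the round makes $O(d^h+\log n)$ queries.

*There are few additions.* Fix $p$, and list in time order the sets $I_1,I_2,\dots$ of size $h-p$ for which an addition was made. Just before the $j$-th addition, choose $P_j\in\mathcal P(I_j)$ and a member $D_j\supseteq I_j\cup P_j$.

If $i<j$ and $I_i\subseteq D_j$, then $P_j$ belongs to $\mathcal P(I_i)$ at that moment. But $\mathcal P(I_i)$ has been empty since the $i$-th addition. So the pairs $(I_j,\,U\setminus D_j)$ again satisfy the theorem. Each addition contributes at most $ch$ items, and therefore
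$$|W|\le ch^2\binom{h+c}{h}=O(1).$$
This preserves our assumptions on $c$ and $U$ through all $h+1$ rounds.

*The output is accurate.* Call an $h$-set *contested* if it lies in one member of $\mathcal V$ and is disjoint from another. Let $X$ be contested at the end of step 2 of some round. Then $X\not\subseteq U$, since either answer to the query $X$ in step 1 would have made it uncontested.

Put $I=X\cap U$. This set is settled, and some member avoids it, so $\mathcal P(I)=\emptyset$. Since $X$ lies in a member, $X\setminus U$ must meet $W$.

A set that is contested at the very end was contested at all earlier times. It therefore meets the set $W$ of each of the $h+1$ rounds. These sets are pairwise disjoint, which is impossible for an $h$-set. Thus no set is contested at the end, and any two remaining members satisfy $|D'\setminus D''|\le g$. One of the members is $D$. ∎

**Proof of Theorem 1:** By Lemma 6 we may assume that an $h$-oracle is available. By Lemma 5, step 4 makes $O(d\log(2n/d))$ queries and returns a list $L$ of at most $2Kd$ items that misses at most $g$ defectives.

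In step 5, the calls to Clique make at most $r\lceil2Kd/r\rceil^h=O(d^h/k^g)$ queries. By Lemma 7, $Q$ has at most $gr$ false positives and at most $gr+g\le2gr$ false negatives. The final Shortlist makes $O(d\log(2n/d))$ queries, adds at most $4Kgr$ items, and leaves at most $g$ false negatives. The number of false positives is at most $gr+4Kgr\le k$.

In step 6 we have $k=O(1)$. Clique makes $O(d^h)$ queries, and its output $Q$ satisfies $|Q\triangle D|\le3g$. Lemma 8 then gives a $g$-accurate output with $O(d^h+\log n)$ further queries.

Every search in the algorithm ranges over sets of bounded size, or over sets within bounded distance of a known set. So the running time is polynomial in $n$. ∎

## V. Proofs of Theorems 2 and 3

From now on, constants are absolute unless stated otherwise. In the lower bounds we draw $D$ at random and, by averaging, fix the coins of the algorithm. We regard it as a decision tree of depth at most $T$, with an arbitrary output on impossible outcome sequences.

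Apart from the counting bound, both lower bounds use the same instances. Put $m=2k$ and fix a set $U$ of $d+m$ items. Let $A$ be a uniformly random $m$-subset of $U$, and let $D=U\setminus A$. Define $L=U\setminus\hat D$ if this set has at most $3k$ items, and $L=\emptyset$ otherwise. A $k$-accurate output omits at most $k$ items of $D$ and includes at most $k$ items of $A$. Hence
$$\hat D\text{ is }k\text{-accurate}\quad\Longrightarrow\quad|L\cap A|\ge k.\tag{1}$$

### A. Proof of Theorem 2

*The counting bound.* Let $D$ be a uniformly random $d$-subset of $[n]$, and let all outcomes in the gap be negative. There are at most $2^T$ outputs. The number of $d$-sets for which a given output is $k$-accurate is at most
$$\sum_{i\le k}\binom{d+k}{i}\cdot\sum_{i\le k}\binom ni\le\left(\frac{420e^2n}{d}\right)^{d/20}\le\left(\frac nd\right)^{13d/20}.$$
Here we used $k\le d/20$, $420e^2<2^{12}$ and $n/d\ge2$. Since $\binom nd\ge(n/d)^d$, we get $2^T\ge\frac23(n/d)^{7d/20}$. As $d\ge20$, this gives $T\ge\frac d4\log(n/d)$. In particular, $T\ge m$.

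*The adversary.* For every $A\subseteq U$ with $|A|\le m$, we define *run $A$* of the algorithm. The adversary keeps a set $Z\subseteq A$ of *exposed* items, initially empty. It answers a pool $S$ as follows.

1. If $|S\cap(U\setminus Z)|<u$, answer negative.
2. Otherwise, call the first $u$ items of $S\cap(U\setminus Z)$ a *probe*. If the probe has at most $g$ items of $A$, answer positive.
3. Otherwise, add the probe's items of $A$ to $Z$ and return to step 1.

These answers are legal for $D=U\setminus A$: a negative pool has fewer than $u$ defectives, and a positive pool has at least $u-g=l+1$. Each probe either ends a test or exposes a new item. So a run has at most $T+m$ probes.

*Leaving one item out.* Let $a\in A$ and $A'=A\setminus\{a\}$. Runs $A$ and $A'$ are identical until they reach a probe that contains $a$ and at least $g$ items of $A'$. At that probe, run $A$ exposes $a$, and none of its later probes contains $a$. Consequently, every probe of run $A$ that contains $a$ occurs at the same position in run $A'$.

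Let $N_j(b)$ be the expected number of probes with at least $j$ items of $A$, when $A$ is a uniformly random $b$-subset of $U$ and $b\le m$. For $1\le j\le b$, count each such probe once for each of its items $a\in A$, so at least $j$ times. For a given $a$, the probes counted also occur in run $A'$, and they contain $a$ and at least $j-1$ items of $A'$.

If $a$ is uniform in $A$, then given $A'$ it is uniform on $U\setminus A'$, which has more than $d$ items. Each probe of run $A'$ therefore contains $a$ with probability at most $u/d$. This proves
$$N_j(b)\le\frac bj\cdot\frac ud\cdot N_{j-1}(b-1).$$
Since $N_0\le T+m\le2T$ and $m-1\ge g$, iterating gives
$$N_g(m-1)\le2T\binom{m-1}{g}\left(\frac ud\right)^g.\tag{2}$$

*Conclusion.* Take $|A|=m$ and $a$ uniform in $A$. By (1), in run $A$ we have $\Pr(a\in L)\ge\frac23\cdot\frac12=\frac13$. In run $A'$, the list $L$ is determined by $A'$, so $\Pr(a\in L)\le3k/d\le3/20$. The two runs therefore differ with probability more than $1/6$.

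They differ only if $a$ lies in a probe of run $A'$ that has at least $g$ items of $A'$. This has probability at most $(u/d)N_g(m-1)$. By (2),
$$\frac16\le2T\,\frac{(2k)^g}{g!}\left(\frac ud\right)^{g+1}.\qquad∎$$

### B. Proof of Theorem 3(a)

We use the following tail bound. If $X$ is hypergeometric with mean at most $\mu$, then for $x>0$,
$$\Pr(|X-\mathbb EX|\ge x)\le2\exp\left(-\frac x2\ln\left(1+\frac x\mu\right)\right).\tag{3}$$
This is a weak form of Bennett's inequality [16]. It holds for sampling without replacement by Hoeffding's comparison theorem [17, Theorem 4].

Put $t=\lceil(l+u)(d+m)/(2d)\rceil$. Consider the rule that declares $S$ positive exactly when $|S\cap U|\ge t$. The adversary follows this rule whenever it is legal. The *ideal run*, in which the rule is always followed, does not depend on $A$.

Fix a pool $S$ of the ideal run. There are two cases.

- If $|S\cap U|\ge t$, choose a $t$-set $S'\subseteq S\cap U$. Then $\mathbb E|S'\cap D|\ge l+h/2$, and the rule is illegal only if $|S'\cap D|\le l$.
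- Otherwise, extend $S\cap U$ to a $(t-1)$-set $S'\subseteq U$. Then $\mathbb E|S'\cap D|\le u-h/2$, and the rule is illegal only if $|S'\cap D|\ge u$.

In both cases, an illegal answer requires $|S'\cap A|$ to deviate from its mean by at least $h/2$. Since $h\ge2$, that mean is at most
$$\frac{tm}{d+m}\le\frac md\left(\frac{l+u}2+1\right)\le\frac{2ku}{d}.$$
By (3) and the inequality $\ln(1+y/4)\ge\frac14\ln(1+y)$, the rule is illegal on $S$ with probability at most $2e^{-E/16}$.

In the ideal run, $\mathbb E|L\cap A|\le3k\cdot m/d$. By (1) and Markov's inequality, its output is $k$-accurate with probability at most $6k/d\le0.3$. The real run equals the ideal run unless some answer of the latter is illegal. Hence $\frac23\le0.3+2Te^{-E/16}$, which gives $T\ge e^{E/16}/6$. ∎

### C. TGT-CHAIN and the proof of Theorem 3(b), (c)

Call a $d$-set *consistent* if it could have produced the outcomes so far. Given an ordering of $[n]$, let $S_i$ be the set of its first $i$ items. We know that $S_0$ is negative and $S_n$ is positive. Binary search therefore finds, with at most $\lceil\log n\rceil$ tests, an index $i$ such that $S_i$ was negative and $S_{i+1}$ was positive.

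Say that the ordering *separates* $(D',D'')$ if some prefix $S_j$ has at least $u$ items of $D'$ and at most $l$ items of $D''$. After the search, these two sets cannot both be consistent. If $j\le i$, the negative pool $S_i$ rules out $D'$. If $j>i$, the positive pool $S_{i+1}$ rules out $D''$.

For a sufficiently large absolute constant $C_0$, define the non-increasing function
$$\Phi(v)=\exp\left(C_0+\frac{C_0h^2}{\max\{v,h\}}\right)\cdot\max\left\{1,\frac hv\right\}^h.$$

**Lemma 9.** *Let $u\le d/2$, $|D'|=|D''|=d$ and $|D'\setminus D''|=r\ge h$. Put $v=ru/d$. A uniformly random ordering separates $(D',D'')$ with probability at least $1/\Phi(v)$.*

*Proof: Case 1, $v\le1024h$.* It suffices that the first $u$ items of $D'\cup D''$ all lie in $D'$, with at least $h$ of them outside $D''$. The first requirement has probability
$$\frac{\binom du}{\binom{d+r}u}=\prod_{i=1}^r\frac{d-u+i}{d+i}\ge\left(1-\frac ud\right)^r\ge e^{-2v}.$$
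Given this, the $u$ items are drawn from $D'$ uniformly without replacement. Call the items of $D'\setminus D''$ *marked*. Divide the draws into $h$ consecutive groups, each of size at least $u/(2h)$. We ask that, for each $i$, the first $i$ groups contain at least $i$ marked items.

Suppose this holds for $i-1$, and put $\alpha_i=(r-i+1)/r$. Either it already holds for $i$, or exactly $r-i+1$ marked items remain. In the latter case, group $i$ draws one of them with probability at least
$$1-e^{-\alpha_iv/(2h)}\ge\frac{\alpha_i}4\min\{1,v/h\}.$$
Since $\prod_{i\le h}\alpha_i\ge h!/h^h\ge e^{-h}$, the probability of separation is at least $e^{-2v}(4e)^{-h}\min\{1,v/h\}^h$. This is at least $1/\Phi(v)$, because $v\le1024h$.

*Case 2, $v>1024h$.* Order the items by independent uniform labels in $[0,1]$. Let $S(x)$ be the set of items with label at most $x$, and put
$$\sigma(x)=|S(x)\cap D'|+|S(x)\cap D''|.$$
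Let $\tau$ be the first $x$ with $\sigma(x)\ge l+u$. Then $\sigma(\tau)\in\{l+u,\,l+u+1\}$. Put $\delta=|S(\tau)\cap D'|-|S(\tau)\cap D''|$. If $\delta\ge h$, the first count is at least $u$ and the second is at most $l$, so the ordering separates the pair.

Match $D'\setminus D''$ with $D''\setminus D'$ in $r$ pairs. Exchanging the two labels of a pair does not change $\sigma$. Condition on all labels up to such exchanges. Then $\delta$ is a sum of $J$ independent uniform signs, where $J$ is the number of pairs with exactly one label at most $\tau$.

Put $x_0=u/(16d)$. Markov's inequality applied to $\sigma(x_0)$ gives $\Pr(\tau\le x_0)\le1/8$. Applied to $2d-\sigma(3/4)$, with $l+u\le d$, it gives $\Pr(\tau>3/4)\le1/2$. The number of pairs with one label at most $x_0$ and the other above $3/4$ is binomial with mean $v/32$. By Chebyshev's inequality, it is below $v/64$ with probability at most $128/v\le1/8$. So with probability at least $1/4$ we have $J\ge v/64\ge16h$.

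On that event, divide the signs into $j=\lceil16h^2/J\rceil\le h$ blocks, each of size at least $J/(2j)$. By the Paley–Zygmund inequality and symmetry, a sum of $b$ signs is at least $\sqrt b/2$ with probability at least $3/32$. If this happens in every block, then $\delta\ge\sqrt{jJ/8}\ge h$. The probability of separation is thus at least
$$\tfrac14\,(3/32)^{1+1024h^2/v}\ge1/\Phi(v).\qquad∎$$

**Testing scheme and decoder (TGT-CHAIN):** Maintain a number $m$ such that any two consistent sets satisfy $|D'\setminus D''|\le m$. Initially $m=d$. While $m>k$:

1. Put $m'=\max\{k,\lfloor m/2\rfloor\}$.
2. Choose a smallest family of orderings that separates every pair of consistent sets with $|D'\setminus D''|>m'$.
3. Run the binary search on each ordering, and replace $m$ by $m'$.

Finally, return any consistent set.

**Proof of Theorem 3(b), (c):** The separation property preserves the invariant. Since $D$ is always consistent, the output is $k$-accurate.

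At the start of a stage, every consistent set arises from any fixed one by exchanging at most $m$ items. So there are at most $(n+1)^{4m}$ pairs. A pair that must be separated has $r>m'\ge g$, so Lemma 9 applies. By a union bound, $O(m\log n\cdot\Phi(m'u/d))$ random orderings separate all these pairs with positive probability. Since $m\le3m'$, the total number of tests is
$$O\Big((\log n)^2\sum_{m'}m'\,\Phi(m'u/d)\Big).\tag{4}$$
The values $m'$ are at least $k$, and they at least halve at every stage but the last. In particular, their sum is $O(d)$.

For (b), bound each $\Phi(m'u/d)$ by $\Phi(v)$ with $v=ku/d$, and note that $E=h\ln(1+h/v)$. If $v\ge h$, then $h^2/v\le2E$. If $v<h$, then $h\ln2\le E$ and $h\ln(h/v)\le E$. In both cases $\Phi(v)\le e^{C(1+E)}$ for an absolute constant $C$, and (4) gives (b).

For (c), we have $\Phi(v)=O(1+v^{-h})$ with a constant that depends only on $g$. The sum in (4) is therefore
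$$O\Big(d+(d/u)^h\sum_{m'}(m')^{-g}\Big)=O\big(d+(d/u)^{g+1}/k^g\big).\qquad∎$$

## References

[1] R. Dorfman, "The detection of defective members of large populations," *Ann. Math. Statist.*, vol. 14, 1943.

[2] D.-Z. Du and F. K. Hwang, *Combinatorial Group Testing and Its Applications*, 2nd ed. World Scientific, 2000.

[3] P. Damaschke, "Threshold group testing," in *General Theory of Information Transfer and Combinatorics*, LNCS 4123, 2006.

[4] H. Chang, H.-B. Chen, H.-L. Fu, and C.-H. Shi, "Reconstruction of hidden graphs and threshold group testing," *J. Comb. Optim.*, vol. 22, 2011.

[5] R. van der Hofstad, N. Müller, and C. Riddlesden, "An information-theoretic analysis of threshold group testing," arXiv:2606.11353, 2026.

[6] A. Coja-Oghlan, R. van der Hofstad, L. Krieg, N. Müller, C. Riddlesden, and O. Scheftelowitsch, "Algorithms for threshold group testing," arXiv:2606.27127, 2026.

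[7] H.-B. Chen and H.-L. Fu, "Nonadaptive algorithms for threshold group testing," *Discrete Appl. Math.*, vol. 157, 2009.

[8] M. Cheraghchi, "Improved constructions for non-adaptive threshold group testing," *Algorithmica*, vol. 67, 2013; arXiv:1002.2244.

[9] T. V. Bui, M. Cheraghchi, and I. Echizen, "Improved non-adaptive algorithms for threshold group testing with a gap," arXiv:2001.01008, 2020.

[10] C. L. Chan, S. Cai, M. Bakshi, S. Jaggi, and V. Saligrama, "Near-optimal stochastic threshold group testing," arXiv:1304.6027, 2013.

[11] X. Cheng, S. Jaggi, and Q. Zhou, "Generalized group testing," arXiv:2102.10256, 2021.

[12] T. Laarhoven, "Efficient probabilistic group testing based on traitor tracing," arXiv:1307.2438, 2013.

[13] A. De Bonis, L. Gąsieniec, and U. Vaccaro, "Optimal two-stage algorithms for group testing problems," *SIAM J. Comput.*, vol. 34, 2005.

[14] A. Sidorenko, "What we know and what we do not know about Turán numbers," *Graphs Combin.*, vol. 11, 1995.

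[15] P. Frankl, "An extremal problem for two families of sets," *European J. Combin.*, vol. 3, 1982.

[16] G. Bennett, "Probability inequalities for the sum of independent random variables," *J. Amer. Statist. Assoc.*, vol. 57, 1962.

[17] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.
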